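\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Kd}{\mathrm{K}(d)}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
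\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[A short proof of the CLT for robust wavelet regression]
{A short proof of the central limit theorem for robust wavelet
estimators of the memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kouamo, L\'evy-Leduc and Moulines proved a Central Limit Theorem for three
wavelet regression estimators of the memory parameter of a Gaussian time
series, stationary or not. The estimators are built on the empirical variance,
the median absolute deviation and the Rousseeuw--Croux scale estimator. We give
a short proof of this theorem, under the same assumptions and with the same
limiting variance. The covariance matrix of the standardized wavelet
coefficients has bounded operator norm. From this bound, one integration by
parts and the Poincar\'e inequality give the asymptotic normality of additive
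statistics, jointly over the scales. The same bound linearizes the robust
estimators, through a second moment computation. No diagram formula, empirical
process limit theorem or functional delta method is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The strength of long-range dependence in a time series is commonly measured by
regressing the logarithm of the variance of its wavelet coefficients on the
scale index \cite{AV}. A few outliers suffice to distort an empirical variance,
and so it is natural to replace it by a robust measure of dispersion. The usual
robust measures are order statistics, which makes the asymptotic distribution
of the resulting estimators harder to obtain.

We work in the following semi-parametric model. Let $X=\{X_k\}_{k\in\Z}$ be a
real Gaussian process and put $[\Delta X]_k=X_k-X_{k-1}$. One calls $X$ an
$M(d)$ process, $d\in\R$, if for each integer $P\geq0$ with $P>d-1/2$ the
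process $\Delta^PX$ is stationary and has spectral density
\[
|1-\rme^{-\rmi\lambda}|^{2(P-d)}f^\ast(\lambda),\qquad\lambda\in(-\pi,\pi).
\]
The unknown function $f^\ast$ is even and non-negative. We assume that
$f^\ast(0)>0$ and that, for some $L>0$ and $0<\beta\leq2$,
\begin{equation}\label{eq:holder}
|f^\ast(\lambda)-f^\ast(0)|\leq Lf^\ast(0)|\lambda|^\beta,
\qquad\lambda\in(-\pi,\pi).
\end{equation}

For the estimator of $d$ based on the empirical variance, a Central Limit
Theorem (CLT) is due to Moulines, Roueff and Taqqu \cite{MRTclt}. Kouamo,
L\'evy-Leduc and Moulines \cite{KLM} extended it to the median absolute
deviation and to the scale estimator of Rousseeuw and Croux \cite{RC}. Theirs
is the only proof of the robust case known to us. It first extends the CLT of
\cite{BM,Arc} to arrays of stationary Gaussian sequences, by estimating moments
of all orders. It then extends the empirical process limit theorem of
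\cite{CM} to such arrays, and linearizes the estimators by Hadamard
differentiability, using \cite{LBMTR} for the Rousseeuw--Croux functional.
Finally, a vector-valued CLT for arrays combines the scales.

Other tools are now available for parts of this program. Bardet and Surgailis
\cite{BS} proved a general CLT for functions of Gaussian arrays, by means of
cumulants and diagrams. For a single stationary sequence, proofs based on
Stein's method and Malliavin calculus are given in \cite{NPP,NZ,NPY}. Wendler
\cite{Wen} linearized quantiles of pairwise statistics for a stationary
sequence under mixing-type conditions.

In this paper we replace all the probabilistic steps of \cite{KLM} by two short
arguments about a Gaussian vector whose correlation matrix has bounded operator
norm. Neither argument uses stationarity, so the coefficients of all the scales
can be treated as one vector. The first is a CLT for sums of functions of the
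coordinates. The second linearizes the robust estimators. Its main point
concerns the quadratic part of the empirical distribution function of the
pairwise distances. Once integrated over a short interval, this part is a
scalar product of two \emph{linear} statistics, and a variance bound is enough
to control it (Lemma~\ref{lem:average}). Such integrals suffice to locate a
quantile. Apart from textbook facts, the only result we quote is the
deterministic approximation of the wavelet spectral densities from
\cite{MRT}, which is also the starting point of \cite{KLM}.

Several ingredients are known, and are proved here for completeness. The
variance bound (Lemma~\ref{lem:variance}) can be found in Guo and Zhang
\cite[Corollary~1]{GZ}. The integration by parts in Theorem~\ref{thm:array} is
the one used in \cite{NZ} and in \cite[Section~2.2]{NPY}, where it is credited
to Jaramillo and Nualart. Following it by the Poincar\'e inequality and an
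operator norm bound is the idea of Chatterjee \cite{Cha}, and the differential
equation for the characteristic function goes back to Tikhomirov \cite{Tik}.
Lemma~\ref{lem:inversion} is a one-dimensional form of the convexity argument
of Hjort and Pollard \cite{HP}. It is close to the lemma of Ghosh \cite{Gho},
and Bose \cite{Bos} used convexity for $U$-quantiles of independent data.
Lemma~\ref{lem:average} rests on the classical representation of a trapezoid as
a convolution of two indicators; we have not seen it used for this purpose.

Section~\ref{sec:def} recalls the wavelet setting and defines the estimators.
The results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}, with the help of three lemmas which are established
in Section~\ref{sec:lemmas}.

\section{The wavelet-based regression estimators of $d$}\label{sec:def}

\subsection{Wavelet coefficients and their spectral densities}

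Let $\phi,\psi\in\mathrm{L}^2(\R)$ be real functions, and write
$\hat\psi(\xi)=\int\psi(t)\rme^{-\rmi\xi t}\,\rmd t$. We make the usual
assumptions, for some $\alpha>1$ and some integer $M\geq1$.
\begin{itemize}
\item[(W-1)] $\phi$ and $\psi$ have compact support, and
$\int\phi=\int\psi^2=1$.
\item[(W-2)] $(1+|\xi|)^\alpha|\hat\psi(\xi)|$ is bounded on $\R$.
\item[(W-3)] $\int t^l\psi(t)\,\rmd t=0$ for $l=0,\dots,M-1$.
\item[(W-4)] For $l=0,\dots,M-1$, the sum $\sum_{k\in\Z}k^l\phi(t-k)$ is a
polynomial in $t$ of degree $l$.
\end{itemize}
The parameters are linked by the condition
\begin{equation}\label{eq:range}
(1+\beta)/2-\alpha<d\leq M.
\end{equation}
The wavelet coefficients of $X$ and its scale spectrum are
\[
W_{j,k}=2^{-j/2}\int_\R\sum_{l\in\Z}X_l\,\phi(t-l)\,\psi(2^{-j}t-k)\,\rmd t,
\qquad\sigma_j^2=\Var(W_{j,0}),\qquad j\geq0,\ k\in\Z.
\]
As in \cite{KLM}, the $W_{j,k}$ are taken to be centered. This holds whenever
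$\E X_k$ is a polynomial in $k$ of degree less than $M$. Let the supports of
$\phi$ and $\psi$ lie in $[-T_0,0]$ and $[0,T_0]$, for an integer $T_0\geq1$.
Then $X_1,\dots,X_n$ determine $W_{j,k}$ for $0\leq k<n_j$, where
\[
n_j=\lfloor2^{-j}(n-T_0+1)-T_0+1\rfloor.
\]

We use the following second order properties from
\cite[Corollary~1 and Theorem~1]{MRT} (Corollary~2 and Theorem~3 in the arXiv
version). They hold for any $M(d)$ process, Gaussian or not, under
\eqref{eq:holder}, (W-1)--(W-4) and \eqref{eq:range}. For integers
$0\leq u\leq j$ and $0\leq r<2^u$, there are functions $\bD^{(r)}_{j,u}$ such
that
\begin{equation}\label{eq:cov}
\Cov(W_{j,k},W_{j-u,2^uk'+r})
=\int_{-\pi}^\pi\rme^{\rmi\lambda(k-k')}\bD^{(r)}_{j,u}(\lambda)\,\rmd\lambda,
\qquad k,k'\in\Z.
\end{equation}
For fixed $u$ and $r$, as $j\to\infty$ and uniformly in
$\lambda\in(-\pi,\pi)$,
\begin{equation}\label{eq:approx}
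\frac{\sigma_j^2}{f^\ast(0)2^{2jd}}=\Kd+O(2^{-\beta j}),\qquad
\frac{\bD^{(r)}_{j,u}(\lambda)}{f^\ast(0)2^{2jd}}
=\bD^{(r)}_{\infty,u}(\lambda;d)+O(2^{-\beta j}).
\end{equation}
Here $\Kd=\int_\R|\xi|^{-2d}|\hat\psi(\xi)|^2\,\rmd\xi\in(0,\infty)$, and
\[
\bD^{(r)}_{\infty,u}(\lambda;d)=2^{-u/2}\sum_{\xi\in\lambda+2\pi\Z}
|\xi|^{-2d}\,\rme^{-\rmi r2^{-u}\xi}\,
\overline{\hat\psi(\xi)}\,\hat\psi(2^{-u}\xi)
\]
defines a continuous $2\pi$-periodic function, which is therefore bounded.

\subsection{Definition of the estimators}

Let $\gamma$ be the standard Gaussian law, with density $\varphi$ and
distribution function $\Phi$. Put $q_\MAD=\Phi^{-1}(3/4)$ and
$q_\CR=\sqrt2\,\Phi^{-1}(5/8)$, so that $1/q_\MAD\approx1.4826$ and
$1/q_\CR\approx2.21914$. For $y\in\R^m$ with $m\geq2$, the classical scale
estimator, the median absolute deviation and the Rousseeuw--Croux estimator are
\begin{gather*}
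s_\CL(y)=\Big(\frac1m\sum_{k=1}^my_k^2\Big)^{1/2},\qquad
s_\MAD(y)=\frac1{q_\MAD}\operatorname*{med}_{1\leq k\leq m}|y_k|,\\
s_\CR(y)=\frac1{q_\CR}\big\{|y_k-y_l|;\ 1\leq k,l\leq m\big\}_{(\lfloor m^2/4\rfloor)}.
\end{gather*}
The last subscript denotes an order statistic of the $m^2$ distances. Any
convention for the median may be used. For $\ast\in\{\CL,\MAD,\CR\}$, set
\[
\hat\sigma_{\ast,j}=s_\ast(W_{j,0},\dots,W_{j,n_j-1}).
\]
Fix $\ell\geq1$ and weights $\bw=(w_0,\dots,w_\ell)^T$ such that
\begin{equation}\label{eq:weights}
\sum_{i=0}^\ell w_i=0,\qquad2\log(2)\sum_{i=0}^\ell iw_i=1.
\end{equation}
The regression estimator of $d$ with finest scale $J_0$ is
\[
\hat d_{\ast,n}(J_0,\bw)=\sum_{i=0}^\ell w_i\log\hat\sigma^2_{\ast,J_0+i}.
\]

\section{Asymptotic properties of the estimators}\label{sec:results}

\subsection{The scale spectrum estimators}

The influence functions of the three scale estimators are
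\begin{gather*}
\IF_\CL(x)=\frac{x^2-1}2,\qquad
\IF_\MAD(x)=\frac{1/2-\ind_{\{|x|\leq q_\MAD\}}}{2q_\MAD\,\varphi(q_\MAD)},\\
\IF_\CR(x)=\frac{1/4-\Phi(x+q_\CR)+\Phi(x-q_\CR)}
{q_\CR\int_\R\varphi(y)\varphi(y+q_\CR)\,\rmd y}.
\end{gather*}
We write $\mu(h)=\int h\,\rmd\mu$ for a signed measure $\mu$. For
$h\in\mathrm{L}^2(\gamma)$ we put $\|h\|_\gamma^2=\gamma(h^2)$ and
$c_p(h)=\gamma(hH_p)$, where $H_p$ is the monic Hermite polynomial of degree
$p$.

\begin{proposition}\label{prop:expansion}
Let $X$ be a Gaussian $M(d)$ process, and suppose that \eqref{eq:holder},
\textup{(W-1)--(W-4)} and \eqref{eq:range} hold. Let $J_0=J_0(n)$ be integers
such that $J_0\to\infty$ and $n2^{-J_0}\to\infty$. Then, for
$\ast\in\{\CL,\MAD,\CR\}$ and $j=J_0+i$ with $0\leq i\leq\ell$,
\begin{equation}\label{eq:expansion}
\sqrt{n_j}\,\Big(\frac{\hat\sigma^2_{\ast,j}}{\sigma_j^2}-1\Big)
=\frac2{\sqrt{n_j}}\sum_{k=0}^{n_j-1}
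\IF_\ast\Big(\frac{W_{j,k}}{\sigma_j}\Big)+o_P(1),\qquad\text{as }n\to\infty.
\end{equation}
\end{proposition}

This expansion leads to a joint CLT over the scales.

\begin{theorem}\label{thm:scales}
In the setting of Proposition~\ref{prop:expansion},
\[
\sqrt{n2^{-J_0}}\,
\Big(\frac{\hat\sigma^2_{\ast,J_0+i}}{\sigma^2_{J_0+i}}-1\Big)_{0\leq i\leq\ell}
\cd\calN\big(0,\bV_\ast(d)\big),
\]
where, for $0\leq i,j\leq\ell$, the entry $\bV_{\ast,i,j}(d)$ is the sum of
the absolutely convergent series
\begin{equation}\label{eq:V}
\sum_{p\geq2}\frac{4c_p^2(\IF_\ast)}{p!\,\Kd^p}\,2^{pd|i-j|+i\wedge j}
\sum_{\tau\in\Z}\sum_{r=0}^{2^{|i-j|}-1}
\Big(\int_{-\pi}^\pi\bD^{(r)}_{\infty,|i-j|}(\lambda;d)\,
\rme^{\rmi\lambda\tau}\,\rmd\lambda\Big)^p.
\end{equation}
\end{theorem}

\subsection{CLT for the regression estimators}

The main result is the following theorem, which is
\cite[Theorem~3]{KLM}.

\begin{theorem}\label{thm:main}
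In the setting of Proposition~\ref{prop:expansion}, suppose also that
$n2^{-(1+2\beta)J_0}\to0$. Then, for $\ast\in\{\CL,\MAD,\CR\}$,
\[
\sqrt{n2^{-J_0}}\,\big(\hat d_{\ast,n}(J_0,\bw)-d\big)
\cd\calN\big(0,\bw^T\bV_\ast(d)\bw\big).
\]
\end{theorem}

All three statements are proved in Section~\ref{sec:proofs}.

\begin{remark}
By \eqref{eq:approx}, Theorem~\ref{thm:scales} says that the variables
$\sqrt{n2^{-J_0}}\,2^{-2J_0d}(\hat\sigma^2_{\ast,J_0+i}-\sigma^2_{J_0+i})$ have
a joint centered Gaussian limit with covariances
$(f^\ast(0)\Kd)^2\,2^{2d(i+j)}\bV_{\ast,i,j}(d)$. This is
\cite[Theorem~2]{KLM}. In \cite[Proposition~1]{KLM}, the expansion
\eqref{eq:expansion} is displayed after multiplication by $\sigma_j^2$, with
the remainder still written $o_P(1)$. We assert only the scale invariant form
\eqref{eq:expansion}, which is the one the limit theorems require.
\end{remark}

\section{Proofs}\label{sec:proofs}

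Let $\calG(m,\Lambda)$ be the class of centered Gaussian vectors
$Y=(Y_1,\dots,Y_m)$ whose covariance matrix $R$ has unit diagonal and operator
norm at most $\Lambda$. The matrix $R$ may be singular. We recall three
textbook facts (see for instance \cite{NP}): Mehler's formula, Gaussian
integration by parts and the Poincar\'e inequality. For
$g,h\in\mathrm{L}^2(\gamma)$ and for smooth $F$ with bounded gradient, they
read
\begin{align}
\Cov\big(g(Y_k),h(Y_l)\big)&=\sum_{p\geq1}\frac{c_p(g)c_p(h)}{p!}\,(R_{kl})^p,
\label{eq:mehler}\\
\E[Y_kF(Y)]&=\sum_{l=1}^mR_{kl}\,\E[\partial_lF(Y)],\label{eq:ibp}\\
\Var F(Y)&\leq\Lambda\,\E|\nabla F(Y)|^2,\label{eq:poincare}
\end{align}
where $|\cdot|$ is the Euclidean norm. The last two follow from the case $R=I$
on writing $Y$ as $R^{1/2}$ times a standard Gaussian vector.

Theorems~\ref{thm:array} and~\ref{thm:linear} concern an arbitrary sequence of
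vectors $Y\in\calG(m,\Lambda)$, with $\Lambda$ fixed and $m\to\infty$. The
index of the sequence is left out of the notation.

\begin{theorem}\label{thm:array}
Let $\mathcal F$ be a fixed finite set of functions $h\in\mathrm{L}^2(\gamma)$
with $\gamma(h)=0$. For each vector $Y$ of the sequence, choose
$h_1,\dots,h_m\in\mathcal F$ and put
\[
S=\frac1{\sqrt m}\sum_{k=1}^mh_k(Y_k),\qquad v=\Var S.
\]
Then $\E\rme^{\rmi tS}-\rme^{-vt^2/2}\to0$ for every $t\in\R$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Replace each $h\in\mathcal F$ by a smooth compactly supported $\tilde h$ with
$\gamma(\tilde h)=0$ and $\|h-\tilde h\|_\gamma\leq\varepsilon$. By
Lemma~\ref{lem:variance}, this changes $S$ in $\mathrm{L}^2$, and hence
$\sqrt v$, by at most $\varepsilon\sqrt\Lambda$. Each of $\E\rme^{\rmi tS}$ and
$\rme^{-vt^2/2}$ then changes by at most $|t|\varepsilon\sqrt\Lambda$. As
$\varepsilon$ is arbitrary, we may assume that the functions in $\mathcal F$
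are smooth and compactly supported.

Put $g_k(x)=\varphi(x)^{-1}\int_x^\infty h_k\varphi$. Then
$h_k(x)=xg_k(x)-g_k'(x)$, and $g_k$ has compact support because
$\gamma(h_k)=0$. So $g_k,g_k',h_k',h_k''$ are bounded by a constant $C$
depending only on $\mathcal F$. Apply \eqref{eq:ibp} with
$F(Y)=g_k(Y_k)\rme^{\rmi tS}$ and sum over $k$. The terms in $g_k'$ cancel,
since $R_{kk}=1$, and we get
\begin{equation}\label{eq:stein}
\E[S\rme^{\rmi tS}]=\rmi t\,\E[T\rme^{\rmi tS}],\qquad\text{where}\quad
T=\frac{\langle a,Rb\rangle}m,\quad a_k=g_k(Y_k),\quad b_k=h_k'(Y_k).
\end{equation}
Differentiating at $t=0$ gives $\E T=v$. Moreover
\[
m\,\partial_kT=g_k'(Y_k)(Rb)_k+h_k''(Y_k)(Ra)_k,
\]
and $|Ra|,|Rb|\leq\Lambda C\sqrt m$. Hence
$|\nabla T|\leq2C^2\Lambda/\sqrt m$, and \eqref{eq:poincare} yields
$\Var T\leq4C^4\Lambda^3/m$.

By \eqref{eq:stein}, the function $\chi(t)=\E\rme^{\rmi tS}$ satisfies
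$|\chi'(t)+vt\chi(t)|\leq|t|\sqrt{\Var T}$. Integrating the derivative of
$\rme^{vt^2/2}\chi(t)$ from $0$ to $t$, we conclude that
\[
|\chi(t)-\rme^{-vt^2/2}|\leq\frac{t^2}2\sqrt{\Var T}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:linear}
Let $\ast\in\{\CL,\MAD,\CR\}$ and $Z_m=m^{-1/2}\sum_{k=1}^m\IF_\ast(Y_k)$. Then
$Z_m=O_P(1)$ and
\[
\sqrt m\,\big(s_\ast^2(Y)-1\big)=2Z_m+o_P(1).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We have $\gamma(\IF_\ast)=0$, which for the robust estimators is seen from
\eqref{eq:if} below. So $Z_m=O_P(1)$ by Lemma~\ref{lem:variance}. For
$\ast=\CL$ the expansion holds with zero remainder.

In the other two cases, write $q=q_\ast$ and
$\nu=m^{-1}\sum_k\delta_{Y_k}-\gamma$. Let $G_m$ be the empirical distribution
function of the $m$ values $|Y_k|$ if $\ast=\MAD$, and of the $m^2$ values
$|Y_k-Y_l|$ if $\ast=\CR$. The empirical measure of $Y$ is $\gamma+\nu$, so
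for $t\geq0$
\begin{equation}\label{eq:hoeffding}
G_m(t)=G(t)+\nu(g_t)+Q(t),
\end{equation}
with the notation of the following table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
&\MAD&\CR\\\hline
G(t)&2\Phi(t)-1&2\Phi(t/\sqrt2)-1\\
g_t(y)&\ind_{\{|y|\leq t\}}&2\big(\Phi(y+t)-\Phi(y-t)\big)\\
Q(t)&0&\iint\ind_{\{|x-y|\leq t\}}\,\nu(\rmd x)\,\nu(\rmd y)\\
\theta_m&1/2&\lfloor m^2/4\rfloor/m^2\\
G'(q)&2\varphi(q)&2\int\varphi(y)\varphi(y+q)\,\rmd y
\end{array}
\]
Here $\theta_m$ is the level of the quantile that defines the estimator:
$G_m(t)\leq\theta_m$ for $t<qs_\ast(Y)$, and $G_m(t)\geq\theta_m$ for
$t>qs_\ast(Y)$. In both cases $\theta_m=G(q)+O(m^{-2})$, the map
$t\mapsto g_t$ is continuous in $\mathrm{L}^2(\gamma)$, and, with
$\kappa=qG'(q)>0$,
\begin{equation}\label{eq:if}
\IF_\ast=\big(\gamma(g_q)-g_q\big)/\kappa,\qquad\text{so that}\qquad
Z_m=-\sqrt m\,\nu(g_q)/\kappa.
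\end{equation}

Set $t_x=q(1+x/\sqrt m)$ and $A_m(x)=\sqrt m\,(G_m(t_x)-\theta_m)/\kappa$. The
function $A_m$ is non-decreasing. It is non-positive to the left of
$\xi_m=\sqrt m\,(s_\ast(Y)-1)$ and non-negative to the right. Fix $a<b$, and
take $m$ so large that $t_a>0$. For $x\in[a,b]$, \eqref{eq:hoeffding} and
\eqref{eq:if} give
\[
\kappa\big(A_m(x)-x+Z_m\big)
=\big[\sqrt m\,(G(t_x)-\theta_m)-\kappa x\big]
+\sqrt m\,\nu(g_{t_x}-g_q)+\sqrt m\,Q(t_x).
\]
The first term tends to zero uniformly on $[a,b]$, because $G$ is
differentiable at $q$. By Lemma~\ref{lem:variance}, the second has
$\mathrm{L}^2$ norm at most $\sqrt\Lambda\,\|g_{t_x}-g_q\|_\gamma$, which also
tends to zero uniformly on $[a,b]$. For the third, Lemma~\ref{lem:average}
gives
\[
\E\Big|\int_a^b\sqrt m\,Q(t_x)\,\rmd x\Big|
=\frac mq\,\E\Big|\int_{t_a}^{t_b}Q(t)\,\rmd t\Big|
\leq\frac\Lambda q\sqrt{t_b^2-t_a^2}\longrightarrow0.
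\]
Thus $\int_a^b(A_m(x)-x+Z_m)\,\rmd x=o_P(1)$, and Lemma~\ref{lem:inversion}
shows that $\xi_m=Z_m+o_P(1)$. It remains to note that
$\sqrt m\,(s_\ast^2(Y)-1)=2\xi_m+\xi_m^2/\sqrt m$.
\end{proof}

We now apply these two theorems to the wavelet coefficients. For
$0\leq i\leq\ell$, put
\[
N=n2^{-J_0},\qquad m_i=n_{J_0+i},\qquad
Y_{i,k}=W_{J_0+i,k}/\sigma_{J_0+i}.
\]
Then $m_i\leq N$ and $m_i/N\to2^{-i}$. Let $Y$ be the vector of all the
$Y_{i,k}$ with $0\leq i\leq\ell$ and $0\leq k<m_i$. Its dimension is
$m=m_0+\dots+m_\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Fix $0\leq j\leq i\leq\ell$, $u=i-j$ and $0\leq r<2^u$. By \eqref{eq:cov},
\begin{equation}\label{eq:rho}
\Cov(Y_{i,k},Y_{j,2^uk'+r})=\rho_n^{(r)}(k-k'),\qquad
\rho_n^{(r)}(\tau)=\int_{-\pi}^\pi\rme^{\rmi\lambda\tau}
f_n^{(r)}(\lambda)\,\rmd\lambda,
\end{equation}
where, by \eqref{eq:approx},
\begin{equation}\label{eq:symbol}
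f_n^{(r)}=\frac{\bD^{(r)}_{J_0+i,u}}{\sigma_{J_0+i}\,\sigma_{J_0+j}}
\longrightarrow
f_\infty^{(r)}=\frac{2^{du}}{\Kd}\,\bD^{(r)}_{\infty,u}(\cdot\,;d)
\qquad\text{uniformly on }(-\pi,\pi).
\end{equation}
By Parseval's identity, the Toeplitz matrix $(\rho_n^{(r)}(k-k'))_{k,k'}$ has
operator norm at most $2\pi\|f_n^{(r)}\|_\infty$, which stays bounded as
$n\to\infty$. The covariance matrix of $Y$ is partitioned into submatrices of
these Toeplitz matrices and of their transposes, and the number of pieces
depends only on $\ell$. Hence there is a constant $\Lambda$ such that
\begin{equation}\label{eq:class}
Y\in\calG(m,\Lambda)\qquad\text{for all large }n.
\end{equation}
In particular $(Y_{i,k})_{0\leq k<m_i}\in\calG(m_i,\Lambda)$. The value of
$s_\ast$ at this vector is $\hat\sigma_{\ast,J_0+i}/\sigma_{J_0+i}$, so
\eqref{eq:expansion} follows from Theorem~\ref{thm:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scales}]
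Both sides of \eqref{eq:expansion} are $O_P(1)$, and $N/m_i\to2^i$. Therefore
\[
\sqrt N\,\Big(\frac{\hat\sigma^2_{\ast,J_0+i}}{\sigma^2_{J_0+i}}-1\Big)
=S_i+o_P(1),\qquad
S_i=\frac{2^{i+1}}{\sqrt N}\sum_{k=0}^{m_i-1}\IF_\ast(Y_{i,k}).
\]
We first compute the limiting covariances. The function
$\Gamma(\rho)=\sum_{p\geq2}c_p^2(\IF_\ast)\rho^p/p!$ is continuous on $[-1,1]$,
and $|\Gamma(\rho)|\leq\Gamma(|\rho|)\leq\|\IF_\ast\|_\gamma^2\,\rho^2$. Since
$\IF_\ast$ is even, $c_1(\IF_\ast)=0$. So for $j\leq i$ and $u=i-j$,
\eqref{eq:mehler} and \eqref{eq:rho} give
\[
\Cov(S_i,S_j)=2^{i+j+2}\sum_{r=0}^{2^u-1}\sum_{\tau\in\Z}
\frac{b_n^{(r)}(\tau)}N\,\Gamma\big(\rho_n^{(r)}(\tau)\big).
\]
Here $b_n^{(r)}(\tau)$ counts the integers $k$ with $0\leq k<m_i$ and
$0\leq2^u(k-\tau)+r<m_j$. The ratio $b_n^{(r)}(\tau)/N$ lies in $[0,1]$ and
tends to $2^{-i}$ for each $\tau$.

Define $\rho_\infty^{(r)}$ from $f_\infty^{(r)}$ as in \eqref{eq:rho}. By
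\eqref{eq:symbol} and Parseval's identity, $\rho_n^{(r)}\to\rho_\infty^{(r)}$
in $\ell^2(\Z)$. Hence each term of the sum over $\tau$ converges, and its
tails satisfy
\[
\limsup_{n\to\infty}\sum_{|\tau|>\tau_0}\big|\Gamma\big(\rho_n^{(r)}(\tau)\big)\big|
\leq\|\IF_\ast\|_\gamma^2\sum_{|\tau|>\tau_0}\rho_\infty^{(r)}(\tau)^2
\longrightarrow0\qquad\text{as }\tau_0\to\infty.
\]
It follows that
\[
\Cov(S_i,S_j)\longrightarrow
2^{j+2}\sum_{r=0}^{2^u-1}\sum_{\tau\in\Z}\Gamma\big(\rho_\infty^{(r)}(\tau)\big).
\]
Expanding $\Gamma$ turns this limit into the series \eqref{eq:V}, which
converges absolutely by the bound on $\Gamma(|\rho|)$.

Now let $a\in\R^{\ell+1}$. Then $\sum_ia_iS_i=\sqrt{m/N}\,S$, where $S$ is as
in Theorem~\ref{thm:array} with
$\mathcal F=\{2^{i+1}a_i\IF_\ast;\ 0\leq i\leq\ell\}$, and
$m/N\to2-2^{-\ell}$. By \eqref{eq:class} that theorem applies. Since the
variance of $\sum_ia_iS_i$ converges, it gives
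$\sum_ia_iS_i\cd\calN(0,a^T\bV_\ast(d)a)$. The Cram\'er--Wold device completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:approx} and \eqref{eq:weights},
$\sum_iw_i\log\sigma^2_{J_0+i}=d+O(2^{-\beta J_0})$. Hence
\[
\sqrt N\,\big(\hat d_{\ast,n}(J_0,\bw)-d\big)
=\sum_{i=0}^\ell w_i\sqrt N\,
\log\frac{\hat\sigma^2_{\ast,J_0+i}}{\sigma^2_{J_0+i}}
+O\Big(\sqrt{n2^{-(1+2\beta)J_0}}\Big).
\]
The last term tends to zero by assumption. The result follows from
Theorem~\ref{thm:scales}, because $\log x=x-1+O((x-1)^2)$ as $x\to1$.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

In the first two lemmas, $Y\in\calG(m,\Lambda)$ has covariance matrix $R$, and
$\nu=m^{-1}\sum_k\delta_{Y_k}-\gamma$.

\begin{lemma}\label{lem:variance}
For $h_1,\dots,h_m\in\mathrm{L}^2(\gamma)$,
\[
\Var\Big(\sum_{k=1}^mh_k(Y_k)\Big)\leq\Lambda\sum_{k=1}^m\|h_k\|_\gamma^2.
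\]
In particular, $\E[\nu(h)^2]\leq\Lambda\|h\|_\gamma^2/m$ for all
$h\in\mathrm{L}^2(\gamma)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Write $\circ$ for the entrywise product of matrices. Since $R$ has unit
diagonal, $\Lambda I-R^{\circ p}=(\Lambda I-R)\circ R^{\circ(p-1)}$ for
$p\geq1$. This matrix is positive semi-definite by the Schur product theorem.
By \eqref{eq:mehler}, the variance therefore equals
\[
\sum_{p\geq1}\frac1{p!}\sum_{k,l}c_p(h_k)c_p(h_l)(R_{kl})^p
\leq\Lambda\sum_k\sum_{p\geq1}\frac{c_p^2(h_k)}{p!}
\leq\Lambda\sum_k\|h_k\|_\gamma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:average}
Let $Q(r)=\iint\ind_{\{|x-y|\leq r\}}\,\nu(\rmd x)\,\nu(\rmd y)$. For
$0\leq s<t$,
\[
\E\Big|\int_s^tQ(r)\,\rmd r\Big|\leq\frac\Lambda m\sqrt{t^2-s^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $B$ and $B'$ be the closed intervals centered at $0$ with lengths $t+s$ and
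$t-s$. For all $x,y\in\R$,
\[
\int_s^t\ind_{\{|x-y|\leq r\}}\,\rmd r
=\int_\R\ind_{z+B}(x)\,\ind_{z+B'}(y)\,\rmd z.
\]
Indeed, the right-hand side is the length of $(x+B)\cap(y+B')$, so both sides
equal $\min\{t-s,(t-|x-y|)_+\}$. Integrating with respect to $\nu\otimes\nu$
gives
\[
\int_s^tQ(r)\,\rmd r=\int_\R\nu(z+B)\,\nu(z+B')\,\rmd z.
\]
By Lemma~\ref{lem:variance},
\[
\E\int_\R\nu(z+B)^2\,\rmd z\leq\frac\Lambda m\int_\R\gamma(z+B)\,\rmd z
=\frac\Lambda m\,(t+s),
\]
and the same holds for $B'$ with $t-s$ in place of $t+s$. The Cauchy--Schwarz
inequality gives the result.
\end{proof}

\begin{lemma}\label{lem:inversion}
Let $\xi_m$ and $Z_m$ be real random variables with $Z_m=O_P(1)$. Let $A_m$ be
random non-decreasing functions on $\R$ such that $A_m\leq0$ on
$(-\infty,\xi_m)$ and $A_m\geq0$ on $(\xi_m,\infty)$. If
\begin{equation}\label{eq:integrated}
\int_a^b\big(A_m(x)-x+Z_m\big)\,\rmd x=o_P(1)\qquad\text{for all }a<b,
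\end{equation}
then $\xi_m=Z_m+o_P(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inversion}]
Fix $\varepsilon,C>0$. Consider the finitely many intervals
$[k\varepsilon,(k+1)\varepsilon]$, $k\in\Z$, contained in
$[-C-2\varepsilon,C+2\varepsilon]$. With probability tending to one, the
integral in \eqref{eq:integrated} over each of them has modulus less than
$\varepsilon^2/2$. Suppose that this holds and that $|Z_m|\leq C$.

One of these intervals, say $B$, lies in $[Z_m,Z_m+2\varepsilon]$. Then
$\int_B(x-Z_m)\,\rmd x\geq\varepsilon^2/2$, so that $\int_BA_m>0$. Thus $A_m$
is positive at some point of $B$, and $\xi_m\leq Z_m+2\varepsilon$. In the same
way, an interval contained in $[Z_m-2\varepsilon,Z_m]$ gives
$\xi_m\geq Z_m-2\varepsilon$. Therefore
\[
\limsup_{m\to\infty}\mathbb P(|\xi_m-Z_m|>2\varepsilon)
\leq\limsup_{m\to\infty}\mathbb P(|Z_m|>C),
\]
and the right-hand side tends to zero as $C\to\infty$.
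\end{proof}

\end{document}
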